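# Covering Numbers of Two-Layer Message Passing Networks under Gaussian Feature Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Chernikova et al. (2026) equip nodes that have Gaussian features in $\mathbb R^f$ with a pseudometric for which Simple Graph Convolution is Lipschitz. They bound its metric entropy by $\epsilon^{-f}$, up to logarithms. We determine how this exponent changes when a nonlinearity separates two aggregation steps. We assume mean aggregation, unbounded degrees, and bounded feature means and covariances.

For $f\ge3$ and Lipschitz messages, with any norm allowed on the hidden layer, the smallest admissible pseudometric has entropy $\Theta(\epsilon^{-(f+2)}\log(1/\epsilon))$ under independent noise. Under arbitrary correlations its entropy is $\epsilon^{-2f}$, up to one logarithm. No choice of pseudometric therefore retains the exponent $f$. For two-layer ReLU graph convolutional networks of any width and bounded spectral norms, the exponent is exactly $2$ under independent noise, for every $f$. Under arbitrary correlations it is at most $4$ and tends to $4$ as $f$ grows. For Lipschitz messages, we also derive minimax learning rates for classifiers that act on propagated means.

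## 1 INTRODUCTION

Covering numbers are a standard route to generalization bounds for message passing neural networks (MPNNs). One finds a pseudometric on nodes that makes every network Lipschitz and counts the balls needed to cover the node space (Xu and Mannor, 2012). Chernikova et al. (2026) carry this out for uncertain features. Their *Feature Convolution Distance* $\mathrm{FCD}_p$ is the Wasserstein distance between the laws of two linearly aggregated feature vectors. Their Theorem 3 proves Lipschitz continuity, and their Theorem 4 bounds the logarithm of the covering number by $\epsilon^{-f}$ times logarithmic factors.

Both theorems concern Simple Graph Convolution (SGC), in which a node is summarized by a single Gaussian vector. A two-layer network applies a nonlinearity at each neighbor before averaging. It therefore sees a random point cloud, whose law depends on the correlations between neighbors. Such correlations arise even when the input noise is independent, because neighborhoods overlap. This paper measures their cost.

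First, we work with the smallest pseudometric for which a class of networks is Lipschitz. Our lower bounds then apply to every possible replacement for $\mathrm{FCD}_p$.

Second, we bound its entropy from both sides (Table 1). At precision $\epsilon$, about $\epsilon^{-f}$ neighbors can be told apart by position, and the law of the cloud retains their covariance matrix. Arbitrary correlations give about $\epsilon^{-f}$ free parameters per neighbor. Overlapping neighborhoods give about $\epsilon^{-2}$.

Third, we show that the larger exponents govern a learning problem, so they cannot be attributed to the covering argument.

**Table 1:** Logarithm of the Covering Number, up to Constants.

| networks | independent noise | arbitrary correlations |
|---|---|---|
| Lipschitz messages, $f\ge3$ | $\epsilon^{-(f+2)}\log\frac1\epsilon$ | between $\epsilon^{-2f}$ and $\epsilon^{-2f}\log\frac1\epsilon$ |
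| two-layer ReLU GCN | $\epsilon^{-2+o(1)}$ | between $\epsilon^{-4f/(f+3)}$ and $\epsilon^{-4}\log\frac1\epsilon$ |

**Contributions.**

- For Lipschitz messages and $f\ge3$, we prove that white noise raises the entropy exponent from $f$ to exactly $f+2$. Correlated noise raises it to exactly $2f$.
- For two-layer ReLU graph convolutional networks (GCNs), we replace $f$ by the dimension-free exponents $2$ and $4$. The first is optimal in every dimension. The second is the best that holds in all dimensions.
- For Lipschitz classifiers of propagated means, with $f\ge3$ and independent noise, we prove that the minimax excess risk from $N$ samples has order $(\log\log N/\log N)^{1/(f+2)}$.

Section 2 fixes the model, and Section 3 defines the pseudometrics. Sections 4 and 5 state the results, which are proved in the appendices. Section 6 discusses earlier work, and Section 7 lists what remains open.

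## 2 BACKGROUND

**Uncertain Nodes.** An *uncertain node* $v$ consists of a finite simple graph, a root $r$, and the law of a jointly Gaussian family $\xi=(\xi_u)$ of features in $\mathbb R^f$. Degenerate laws are allowed. We require
$$\|\mathbb E\xi_u\|\le1,\qquad \operatorname{Cov}(\xi_u)\preceq I_f .$$
Let $\mathcal V_\Delta$ contain the nodes in which each feature vector is correlated with at most $\Delta$ others. Thus $\mathcal V_0$ describes independent noise, and $\mathcal V_\infty$ imposes no restriction. The noise is *white* if the joint covariance is the identity.

**Aggregation.** Put $P_{ij}=1/(\deg i+1)$ if $j=i$ or $j$ is adjacent to $i$, and $P_{ij}=0$ otherwise. On regular graphs this is the symmetric normalization used by Chernikova et al. On large stars that normalization gives unbounded outputs, so it has no finite covering number over all graphs. Define
$$\zeta_j=\sum_uP_{ju}\xi_u,\qquad \mu_v=\sum_jP_{rj}\,\delta_{\zeta_j}.$$

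**Two-Layer Networks.** A network has the random output
$$F(v)=\psi\Big(\int\phi\,d\mu_v\Big).$$
We consider two classes.

- In $\mathcal F_{\rm Lip}$, the maps $\phi:\mathbb R^f\to\mathcal X$ and $\psi:\mathcal X\to\mathcal Y$ are 1-Lipschitz. Here $\mathcal X,\mathcal Y$ are arbitrary finite-dimensional normed spaces.
- In the subclass $\mathcal F_{\rm GCN}$, both spaces are Euclidean and $\phi(x)=\operatorname{ReLU}(W^\top x+b)$ with $\|W\|_{\rm op}\le1$. The width and biases are unrestricted. The map $\psi$ includes the second weight matrix.

**Entropy and Constants.** We write $H(\epsilon;\mathcal V;d)$ for the logarithm of the $\epsilon$-covering number of $(\mathcal V,d)$, and $W_p$ for the $p$-Wasserstein distance. Positive constants $c,C$ may depend on $f$ and change between lines. Subscripts indicate further dependence.

## 3 DISCRIMINATIVE POWER

The distance $\mathrm{FCD}_p$ does not control two-layer networks. Take a root with feature $0$ and two leaves with features $\pm e_1$. Linear aggregation cannot distinguish this root from one with all features zero, but a single ReLU neuron can. We therefore define
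$$d_{\mathcal F}(v,v')=\sup_{F\in\mathcal F}W_1\big(\operatorname{Law}F(v),\operatorname{Law}F(v')\big),$$
and write $d_{\rm Lip}$ and $d_{\rm GCN}$ for the two classes.

Suppose a pseudometric $d$ satisfies the analogue of Theorem 3 of Chernikova et al., for some $p\ge1$ and $C_L$:
$$W_p\big(\operatorname{Law}F(v),\operatorname{Law}F(v')\big)\le C_L\,d(v,v')\quad\text{for all }F\in\mathcal F,\ v,\ v'. \tag{1}$$
Since $W_1\le W_p$, we have $d_{\mathcal F}\le C_Ld$. Hence $H(\epsilon;\mathcal V;d)\ge H(C_L\epsilon;\mathcal V;d_{\mathcal F})$.

**Proposition 1.** *We have $d_{\rm Lip}(v,v')=\inf\mathbb E\,W_1(\mu_v,\mu_{v'})$, where the infimum is over couplings of the two feature families.*

Appendix B contains the proof. Thus $d_{\rm Lip}$ is obtained from $\mathrm{FCD}_1$ by replacing the distance between two averages with the transport distance between the clouds being averaged.

## 4 COVERING NUMBERS

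### 4.1 Lipschitz Messages

**Theorem 1.** *Let $f\ge3$ and $0\le\Delta<\infty$. For all sufficiently small $\epsilon$,*
$$c\,\epsilon^{-(f+2)}\log\tfrac1\epsilon\le H(\epsilon;\mathcal V_\Delta;d_{\rm Lip})\le C(\Delta+1)\,\epsilon^{-(f+2)}\log\tfrac1\epsilon, \tag{2}$$
$$c\,\epsilon^{-2f}\le H(\epsilon;\mathcal V_\infty;d_{\rm Lip})\le C\,\epsilon^{-2f}\log\tfrac1\epsilon. \tag{3}$$
*The lower bound in (2) holds for white noise. The lower bound in (3) is attained on one star graph with fixed marginal feature laws.*

The upper bounds are proved in Appendix C and the lower bounds in Appendix D. By Section 3, no pseudometric satisfying (1) for $\mathcal F_{\rm Lip}$ has entropy exponent $f$.

In each construction, the marginal law of $\zeta_j$ is the same across all the separated nodes, for every neighbor $j$ of the root. The entropy comes from correlations between neighbors. In (2), the graph alone creates these correlations.

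### 4.2 Graph Convolutional Networks

**Theorem 2.** *Let $f\ge1$, $0\le\Delta<\infty$ and $\eta>0$. For all sufficiently small $\epsilon$,*
$$\epsilon^{-2+\eta}\le H(\epsilon;\mathcal V_\Delta;d_{\rm GCN})\le C(\Delta+1)\,\epsilon^{-2}\log^4\tfrac1\epsilon, \tag{4}$$
$$c\,\epsilon^{-4f/(f+3)}\le H(\epsilon;\mathcal V_\infty;d_{\rm GCN})\le C\,\epsilon^{-4}\log\tfrac1\epsilon. \tag{5}$$

The proofs are in Appendices C and E. The lower bound in (4) uses independent noise with unequal variances, some of them zero.

For $f>4$, both upper bounds grow more slowly than the bound that Chernikova et al. give for linear aggregation. The nonlinearity still has a cost. The node space of SGC consists of single Gaussians, so its actual entropy is $O(\log(1/\epsilon))$ by Lemma 1 in Appendix C.

## 5 GENERALIZATION LIMITS

An uncertainty-aware classifier can act on the propagated moments of an embedding. We consider the simplest such classifiers,
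$$\mathcal H=\big\{v\mapsto\rho(\mathbb EF(v)):\ F\in\mathcal F_{\rm Lip},\ \rho:\mathcal Y\to[-1,1]\text{ is 1-Lipschitz}\big\}.$$
The loss of $h$ at $(v,y)$, where $y=\pm1$, is $\log(1+e^{-yh(v)})$. A learner observes $N$ i.i.d. pairs $(v,y)$, including the feature laws, and may return any real function.

Let $R_N(\mathcal V)$ be the minimax expected excess risk relative to $\mathcal H$. The worst case is taken over finitely supported distributions on $\mathcal V\times\{\pm1\}$.

**Theorem 3.** *Fix $f\ge3$ and $\Delta<\infty$. As $N\to\infty$,*
$$R_N(\mathcal V_\Delta)=\Theta\Big(\Big(\frac{\log\log N}{\log N}\Big)^{\frac1{f+2}}\Big),$$
$$c\,(\log N)^{-\frac1{2f}}\le R_N(\mathcal V_\infty)\le C\Big(\frac{\log\log N}{\log N}\Big)^{\frac1{2f}}.$$

The proof is in Appendix F. Its lower bound uses the readout $\rho$ after the expectation. We do not claim the same lower bound for the distance between loss distributions in Theorem 6 of Chernikova et al.

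## 6 RELATED WORK

**Pseudometrics for Message Passing.** Chuang and Jegelka (2022), Chen et al. (2022) and Böker et al. (2023) develop recursive transport distances for deterministic inputs. Rauchwerger et al. (2024) and Vasileiou et al. (2026) derive generalization bounds from distances of this kind.

The closest distance to ours is that of Nerem et al. (2026). It compares graphs through the laws of their neighborhood representations under independent random initialization. Proposition 1 gives a node-level distance of the same type. Our contribution is the entropy estimates, for which we know no earlier counterpart.

**Entropy of Wasserstein Spaces.** The exponent $f$ for measures on a ball is classical (Kloeckner, 2012; Panaretos and Zemel, 2020). It describes our problem when features are deterministic, and it is the source of the bound of Chernikova et al. Nguyen (2016) and Catalano and Lavenant (2024) study transport distances between laws of random measures. Unrestricted laws cost a further exponential in entropy, which Theorem 1 shows that Gaussian clouds avoid.

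**Techniques.** Our upper bounds use Maurey's sampling argument (Pisier, 1981) and multilevel Monte Carlo (Giles, 2008). Lemma 6 is a dual form of the approximation of Lipschitz functions by ReLU networks (Bach, 2017), proved here in the form we need. The passage from entropy to learning rates is standard.

## 7 CONCLUSION

For two-layer networks, the entropy exponent of the uncertain node space depends on both the messages and the noise. Lipschitz messages give $f+2$ or $2f$ when $f\ge3$. ReLU GCNs give $2$ or at most $4$.

A logarithmic gap remains in (3), and (5) does not determine the exponent for fixed $f$. Theorem 1 does not cover $f\le2$, and its lower bounds use a non-Euclidean hidden norm. Deeper networks are not treated.

## A ADDITIONAL BACKGROUND

We use the following published results.

**(T1)** Let $f\ge3$, and let $\mu_k$ be the empirical measure of $k$ i.i.d. samples from a law $\mu$ on $\mathbb R^f$. Then $\mathbb EW_1(\mu_k,\mu)\le Ck^{-1/f}(\int\|x\|^2d\mu)^{1/2}$ (Fournier and Guillin, 2015, Theorem 1).

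**(T2)** For a VC-subgraph class with envelope $G$, the expected supremum of the deviation of $n$-sample means is at most $C(\mathbb EG^2/n)^{1/2}$. Here $C$ depends only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

**(T3)** For positive semidefinite matrices, $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2$ is at most the nuclear norm of $\Sigma-\Sigma'$ (Powers and Størmer, 1970).

**(T4)** For a matrix with i.i.d. centered entries, the expected operator norm is at most an absolute constant times the sum of the expected largest row and column Euclidean norms (Seginer, 2000).

**(T5)** A polynomial $Q$ of degree $q$ in Gaussian variables satisfies $\|Q\|_{L^m}\le C_{q,m}\|Q\|_{L^2}$ for every finite $m$ (Janson, 1997, Chapter 5).

By conditional sampling, any coupling of functions of $\xi$ and $\xi'$ extends to a coupling of $\xi$ and $\xi'$. We use this without further mention. Each $\zeta_j$ is a convex combination of features. It therefore satisfies the same mean and covariance bounds, and $\mathbb E\|\zeta_j\|^2\le1+f$.

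## B DISCRIMINATIVE POWER

*Proof of Proposition 1.* Every $F\in\mathcal F_{\rm Lip}$ satisfies $\|F(v)-F(v')\|\le W_1(\mu_v,\mu_{v'})$ for each realization. This proves "$\le$".

For the converse, take a sequence $(\phi_i)$ that is dense, for locally uniform convergence, among 1-Lipschitz functions vanishing at $0$. Let $F_m(v)=(\int\phi_i\,d\mu_v)_{i\le m}$, with the maximum norm. Then $F_m\in\mathcal F_{\rm Lip}$. By Kantorovich duality, the continuous costs $c_m=\|F_m(v)-F_m(v')\|_\infty$ increase to $W_1(\mu_v,\mu_{v'})$.

Let $\gamma_m$ be a coupling minimizing the expectation of $c_m$, and let $\gamma$ be a weak subsequential limit. Along that subsequence, for each fixed $l$,
$$\int c_l\,d\gamma\le\liminf_m\int c_m\,d\gamma_m\le d_{\rm Lip}(v,v').$$
Monotone convergence in $l$ completes the proof. □

## C UPPER BOUNDS

We approximate $\mu_v$ by a fixed function of a short list of Gaussian vectors, and then round the law of that list.

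**Lemma 1.** *Let $0<\tau\le1/2$. Consider jointly Gaussian lists $(X_1,\dots,X_n)$ in $\mathbb R^f$ with $\|\mathbb EX_i\|\le1$ and $\operatorname{Cov}(X_i)\preceq I$. Their laws can be divided into at most $\exp(Cn^2\log(n/\tau))$ classes, such that two laws in one class have a coupling with $\sum_i\mathbb E\|X_i-X_i'\|^2\le\tau^2$.*

*For lists of input features of nodes in $\mathcal V_\Delta$, with repetitions allowed, $\exp(C(\Delta+1)n\log(n/\tau))$ classes suffice.*

*Proof.* Round all entries of the mean $m$ and covariance $\Sigma$ down to multiples of $\tau^2/(2n^2f^2)$. Couple two laws with equal roundings as $m+\Sigma^{1/2}g$ and $m'+\Sigma'^{1/2}g$, where $g$ is standard Gaussian. The nuclear norm is at most the sum of the absolute entries, so (T3) bounds the cost by $\tau^2$.

For the second claim, record which positions repeat the same vertex and which distinct vertices are correlated. There are at most $n^n(n+1)^{\Delta n}$ possibilities. Only $O((\Delta+1)nf^2)$ numbers then need to be rounded. □

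**Lemma 2.** *For each $j$ and integer $D\ge1$, there is an average $\tilde\zeta_j$ of $D$ input features, with repetitions allowed, such that $\mathbb E\|\zeta_j-\tilde\zeta_j\|^2\le(1+f)/D$.*

*Proof.* Draw $D$ indices independently from the row $P_{j\cdot}$. Given $\xi$, their average feature has mean $\zeta_j$ and total variance at most $D^{-1}\sum_uP_{ju}\|\xi_u\|^2$. Take the expectation over $\xi$, and fix indices that do no worse than average. □

### C.1 Lipschitz Messages

*Proof of the upper bounds in Theorem 1.* Let $k=\lceil\epsilon^{-f}\rceil$, and draw $j_1,\dots,j_k$ independently from $P_{r\cdot}$. Given $\xi$, the points $\zeta_{j_a}$ are i.i.d. from $\mu_v$. By (T1), some deterministic choice of indices satisfies
$$\mathbb E\,W_1\Big(\mu_v,\frac1k\sum_a\delta_{\zeta_{j_a}}\Big)\le C\epsilon .$$
Apply Lemma 1 to $(\zeta_{j_a})_{a\le k}$ with $\tau=\epsilon$. By Proposition 1, nodes in the same class are within distance $C\epsilon$. Rescaling $\epsilon$ gives (3).

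For (2), replace each $\zeta_{j_a}$ by an average of $D=\lceil\epsilon^{-2}\rceil$ features, using Lemma 2. This adds error at most $C\epsilon$. The resulting measure is a fixed function of $kD$ input features, and it is 1-Lipschitz with respect to their largest displacement. The second part of Lemma 1, with $n=kD$, gives the bound. □

### C.2 Graph Convolutional Networks

For a finitely supported signed measure $\nu$ of total mass zero, define
$$\|\nu\|_*=\sup_{\|\theta\|=1,\ t\in\mathbb R}\Big|\int\operatorname{ReLU}(\theta\cdot x-t)\,d\nu(x)\Big| .$$
Then $\|\delta_x-\delta_y\|_*\le\|x-y\|$. Homogeneity of ReLU and $\|W\|_F^2\le f$ give
$$d_{\rm GCN}(v,v')\le\sqrt f\,\inf\mathbb E\|\mu_v-\mu_{v'}\|_* . \tag{6}$$

Consider the functions $(x,y)\mapsto\operatorname{ReLU}(\theta\cdot x-t)-\operatorname{ReLU}(\theta\cdot y-t)$. Their subgraphs are Boolean combinations of a bounded number of halfspaces, and $\|x-y\|$ is an envelope. Let $\nu=\sum_jP_{rj}(\delta_{x_j}-\delta_{y_j})$, and let $\nu_n$ be its empirical version from $n$ sampled indices. By (T2),
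$$\mathbb E\|\nu_n-\nu\|_*\le C\Big(\frac1n\sum_jP_{rj}\|x_j-y_j\|^2\Big)^{1/2}. \tag{7}$$

*Proof of the upper bounds in Theorem 2.* For (5), use (7) conditionally on $\xi$, with $x_j=\zeta_j$ and $y_j=0$. Some fixed list of $\lceil\epsilon^{-2}\rceil$ indices then gives expected error at most $C\epsilon$. Lemma 1 and (6) give the bound.

For (4), let $m=\lceil\log_2(1/\epsilon)\rceil$. For $0\le l\le m$, let $\zeta_j^l$ be the average of $4^l$ features supplied by Lemma 2. Put $\zeta_j^{-1}=0$. Then $\mathbb E\|\zeta_j^l-\zeta_j^{l-1}\|^2\le C4^{-l}$. The telescoping sum
$$\delta_0+\sum_{l=0}^m\sum_jP_{rj}\big(\delta_{\zeta_j^l}-\delta_{\zeta_j^{l-1}}\big)$$
is within $C\epsilon$ of $\mu_v$ in expected $\|\cdot\|_*$.

Replace the $l$th inner sum by an empirical version with $n_l=(m+1)^24^{m-l}$ indices. By (7), suitable fixed indices give expected error at most $C2^{-m}/(m+1)$ at each level. The total error is at most $C\epsilon$.

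The resulting signed measure is a fixed function of at most
$$2\sum_ln_l4^l\le C\epsilon^{-2}\log^3(1/\epsilon)$$
input features. It is $2(m+1)$-Lipschitz with respect to their largest displacement. Apply the second part of Lemma 1 with $\tau=\epsilon/(m+1)$, followed by (6). □

## D LOWER BOUNDS FOR LIPSCHITZ MESSAGES

### D.1 Three Lemmas

**Lemma 3.** *Let $X,X'$ be centered random vectors with covariances $\Sigma,\Sigma'\preceq\kappa I$. Every coupling satisfies $\mathbb E\|X-X'\|^2\ge\|\Sigma-\Sigma'\|_F^2/(4\kappa)$.*

*Proof.* With $Y=X-X'$, we have $\Sigma-\Sigma'=\mathbb E[YX^\top]+\mathbb E[X'Y^\top]$. By Cauchy–Schwarz, $\|\mathbb E[Y_iX]\|^2\le\kappa\,\mathbb EY_i^2$, and likewise for $X'$. Each of the two matrices therefore has squared Frobenius norm at most $\kappa\,\mathbb E\|Y\|^2$. □

The next lemma shows that separated means act as labels for the points of a cloud.

**Lemma 4.** *Let $x_1,\dots,x_n\in\mathbb R^f$ have pairwise distances at least $\delta$. Let $Z,Z'$ be centered Gaussian lists with $\operatorname{Cov}(Z_j),\operatorname{Cov}(Z_j')\preceq I$. Suppose they are coupled so that $\frac1n\sum_j\mathbb E\|Z_j-Z_j'\|^2\ge a>0$. If $0<s\le a^{3/2}\delta/(56f^2)$, then*
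$$\mathbb E\,W_1\Big(\frac1n\sum_j\delta_{x_j+sZ_j},\frac1n\sum_j\delta_{x_j+sZ_j'}\Big)\ge\frac{a^{3/2}s}{14f}.$$

*Proof.* Put $R=\delta/s$ and $e(z)=(\|z\|-R/4)_+$, so that $e(z)\le\|z\|^2/R$. An optimal transport plan is given by a permutation $\pi$. If $\pi(j)\ne j$, then point $j$ travels at least
$$s\big(R/2-e(Z_j)-e(Z'_{\pi(j)})\big).$$
Also $\|Z_j-Z_j'\|\le R/2+e(Z_j)+e(Z_j')$. Whether or not $\pi(j)=j$, point $j$ thus travels at least
$$s\big(\|Z_j-Z_j'\|-2e(Z_j)-e(Z_j')-e(Z'_{\pi(j)})\big).$$
Let $U=\|Z_j-Z_j'\|$ for an independent uniform index $j$. Averaging gives $\mathbb EW_1\ge s(\mathbb EU-4f/R)$. Since $\mathbb EU^4\le48f^2$, Hölder's inequality gives
$$\mathbb EU\ge(\mathbb EU^2)^{3/2}(\mathbb EU^4)^{-1/2}\ge a^{3/2}/(7f).$$
The condition on $s$ makes $4f/R$ at most half of this. □

Below, $J$ denotes an all-ones matrix.

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. For large $k$ and $6\log k\le D\le k/2$, there is a family $\mathcal A\subset\{0,1\}^{k\times k}$ with $|\mathcal A|\ge\frac12(k/D)^{kD/4}$ such that:*

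- *every $A\in\mathcal A$ has row sums at most $2D$ and satisfies $\|A-\frac DkJ\|_{\rm op}\le C_0\sqrt D$;*
- *distinct $A,A'\in\mathcal A$ satisfy $\|A-A'\|_F^2\ge kD/40$.*

*Proof.* Draw the entries independently from the Bernoulli law with mean $p=D/k$. Call a matrix *good* if it satisfies the first condition and has at least $kD/2$ ones.

By Chernoff's bound, some row sum exceeds $2D$ with probability at most $ke^{-D/3}\le1/k$. The same holds for columns. The expected largest row and column norms of $A-pJ$ are therefore $O(\sqrt D)$. Having fewer than $kD/2$ ones has probability at most $e^{-kD/8}$. By (T4) and Markov's inequality, the matrix is good with probability at least $1/2$ when $C_0$ is large.

Fix a good $A$ and $m=\lceil kD/2\rceil$ positions where it equals one. A matrix within Hamming distance $kD/40$ of $A$ has at least $0.95m$ ones in these positions. This event has probability at most $2^{0.29m}p^{0.95m}\le p^{m/2}$. The Hamming balls around a maximal separated family of good matrices cover all good matrices. That family therefore has at least $\frac12p^{-m/2}$ members. □

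In both constructions, $x_1,\dots,x_{2k}$ lie in the ball of radius $1/4$ and have separation $\delta\ge ck^{-1/f}$. The root has $2k$ neighbors. Removing its own atom from $\mu_v$ and renormalizing costs $O(1/k)$ in expected $W_1$.

### D.2 Arbitrary Correlations

*Proof of the lower bound in (3).* Apply Lemma 5 with $D=k/2$. For $A\in\mathcal A$, let $Z\in\mathbb R^{2k}$ be centered Gaussian with covariance
$$\Sigma_A=\begin{pmatrix}I&M_A\\M_A^\top&I\end{pmatrix},\qquad M_A=\frac{A-J/2}{C_0\sqrt D}.$$
Then $0\preceq\Sigma_A\preceq2I$. For distinct $A,A'$, we have $\|\Sigma_A-\Sigma_{A'}\|_F^2\ge k/(20C_0^2)$. By Lemma 3, every coupling satisfies the hypothesis of Lemma 4 with an absolute constant $a$.

Take a star with root feature $0$ and leaf features $\xi_j=2(x_j+sZ_je_1)$, where $s$ is a small constant times $k^{-1/f}$. Then $\zeta_j=x_j+sZ_je_1$. Lemma 4 and Proposition 1 show that distinct nodes are at distance at least $cs-O(1/k)$, which is of order $k^{-1/f}$. There are at least $\exp(ck^2)$ nodes. Taking $k$ to be a small multiple of $\epsilon^{-f}$ proves the bound. □

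### D.3 White Noise

*Proof of the lower bound in (2).* Let $D=2^m-1$ be large, and let $k=D\lfloor c_1D^{f/2-1}\rfloor$ for a small constant $c_1$. Since $f\ge3$, Lemma 5 applies and $\log(k/D)\ge c\log D$.

**The graph.** Let $B_0$ be the $D\times D$ zero-one matrix of inner products modulo $2$ of the nonzero vectors of $\mathbb F_2^m$. It is symmetric, has row sums $(D+1)/2$, and satisfies
$$B_0^2=\tfrac{D+1}4(I+J).$$
Let $B$ be block diagonal with $k/D$ copies of $B_0$. For $A\in\mathcal A$, let $M_A$ now be the $2k\times k$ matrix with $B$ stacked above $A$.

Give the root $2k$ neighbors, and add $k$ *source* vertices. Join neighbor $j$ to source $u$ when $(M_A)_{ju}=1$. Attach leaves to $j$ until its closed neighborhood has size $4D+1$. Call $j$ and its leaves the *private* vertices of $j$. Their number $n_j$ lies in $[2D,4D]$.

The root and the sources have mean zero. The private vertices of $j$ have mean $(4D+1)x_j/n_j$, which has norm at most $1$. Add independent standard Gaussian noise at every vertex. Then
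$$\zeta_j=x_j+sZ_j+\frac{\xi_r}{4D+1},\qquad s=\frac{2\sqrt D}{4D+1},$$
where $Z_j$ is the normalized sum of $4D$ noise vectors. Thus $\operatorname{Cov}(Z_j)=I_f$. The vector of first coordinates of the $Z_j$ has covariance
$$\Sigma_A=\frac{M_AM_A^\top+\operatorname{diag}(n_j)}{4D}.$$

**Separation of the covariances.** Let $\Pi$ project $\mathbb R^k$ onto the vectors that sum to zero on each block. Put $\tilde\Pi=\operatorname{diag}(\Pi,\Pi)$. The matrices $B$ and $\Pi$ commute, and
$$B\Pi B=\tfrac{D+1}4\Pi,\qquad\|\Pi A\|_{\rm op}=\|\Pi(A-\tfrac DkJ)\|_{\rm op}\le C_0\sqrt D.$$
Hence $\tilde\Pi\Sigma_A\tilde\Pi\preceq\kappa I$ for an absolute constant $\kappa$.

Let $Y=A-A'$ for distinct members of $\mathcal A$. We have $\|Y\|_{\rm op}\le2C_0\sqrt D$, and $I-\Pi$ has rank $k/D$. For large $D$, it follows that
$$\|\Pi Y\Pi\|_F^2\ge\|Y\|_F^2-\frac{2k}D\|Y\|_{\rm op}^2\ge\frac{kD}{40}-8C_0^2k\ge\frac{kD}{80}.$$
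The lower left block of $\tilde\Pi(\Sigma_A-\Sigma_{A'})\tilde\Pi$ is $\Pi YB\Pi/(4D)$. Its squared Frobenius norm equals
$$\frac{D+1}{64D^2}\|\Pi Y\Pi\|_F^2\ge\frac k{5120}.$$
Apply Lemma 3 to the projected first coordinates. Projection cannot increase distances, so every coupling of $Z$ and $Z'$ satisfies the hypothesis of Lemma 4 with an absolute constant $a$.

**Separation of the nodes.** We have $s\le1/(2\sqrt D)$ and $\delta\ge c\,c_1^{-1/f}D^{-1/2}$. Lemma 4 therefore applies when $c_1$ is small. The term containing $\xi_r$ costs $O(1/D)$ in expected $W_1$. By Proposition 1, distinct nodes are at distance at least
$$cs-O(1/D)-O(1/k)\ge c'D^{-1/2}.$$
Finally, $\log|\mathcal A|\ge cD^{f/2+1}\log D$. Taking $D$ to be of the order of a small multiple of $\epsilon^{-2}$ proves the bound. □

## E LOWER BOUNDS FOR GRAPH CONVOLUTIONAL NETWORKS

### E.1 Independent Noise

The construction makes the network output reveal a Gaussian vector $z$ together with a function $h_A(z)$ that is encoded in the graph.

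*Proof of the lower bound in (4).* Only the first feature coordinate is used. Fix an even $q\ge2$, let $n$ be large, and put $K=\lfloor\binom nq/2\rfloor$. Arrange $2K$ of the $q$-subsets of $[n]$ in pairs.

A greedy choice gives a binary code of length $K$, minimum distance at least $K/4$, and size at least $e^{K/8}$. Each codeword selects one subset from every pair. This gives families $A$ with $|A|=K$ and $|A\triangle A'|\ge K/2$ for distinct $A,A'$.

**The graph.** The root has feature $0$. There are $n$ sources with features $z_i/n^2$, where the $z_i$ are independent standard Gaussians. The neighbors of the root have deterministic features and are of two types:

- For each $i\in[n]$, there are $K$ vertices with feature $-i/n$, each also adjacent to source $i$.
- For each $S\in A$, there is one vertex with feature $0$, also adjacent to the sources in $S$.

Call this node $v_A$. It belongs to $\mathcal V_0$. With $z_S=\sum_{i\in S}z_i$, the two types give atoms at
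$$-\frac i{3n}+\frac{z_i}{3n^2}\qquad\text{and}\qquad\frac{z_S}{(q+2)n^2}.$$
Each group of $K$ vertices has mass $w=K/((n+1)K+1)\ge1/(n+2)$. The root's atom is deterministic, negative, and the same for every $A$.

**The network.** Let $\mathcal G$ be the event $\max_i|z_i|\le n/12$. Then $\mathbb P(\mathcal G^c)\le2ne^{-n^2/288}$. On $\mathcal G$, each atom is within $1/(12n)$ of its mean.

Write $O(t)=\int\operatorname{ReLU}(x_1-t)\,d\mu_{v_A}$, and put $t_i=-(i+\frac12)/(3n)$ for $0\le i\le n$. On $\mathcal G$, for $i\in[n]$,
$$O(t_i)-O(t_{i-1})=b_i+\frac{wz_i}{3n^2},\qquad O(0)=\frac{w\,h_A(z)}{(q+2)n^2}.$$
Here the constants $b_i$ do not depend on $A$, and
$$h_A(z)=\frac1K\sum_{S\in A}\operatorname{ReLU}(z_S).$$
Let $F$ consist of these $n+2$ neurons, scaled by $(n+2)^{-1/2}$, with $\psi$ the identity. Then $F\in\mathcal F_{\rm GCN}$. There is an affine map, independent of $A$ and with Lipschitz constant at most $C_qn^4$, that sends $F(v_A)$ to $(z,h_A(z))$ on $\mathcal G$.

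Compose this map with $(z,y)\mapsto\min\{1,|y-h_A(z)|\}$, which is $(1+\sqrt q)$-Lipschitz. Put $g=h_A(z)-h_{A'}(z)$ and $U=\min\{1,|g|\}$. Comparing expectations at the two nodes gives
$$d_{\rm GCN}(v_A,v_{A'})\ge c_qn^{-4}\big(\mathbb EU-2\,\mathbb P(\mathcal G^c)\big). \tag{8}$$

**Separation.** For $q$-subsets $S\ne T$, independence gives $\mathbb E[\operatorname{ReLU}(z_S)\prod_{i\in T}z_i]=0$. For $S=T$, Gaussian integration by parts shows that this expectation is the $(q-2)$th derivative at $0$ of the $\mathcal N(0,q)$ density. Call it $\beta_q$. It is nonzero because $q$ is even.

Define $Q=\sum_S(\mathbf 1_A-\mathbf 1_{A'})(S)\prod_{i\in S}z_i$. Then $|\mathbb E[gQ]|\ge|\beta_q|/2$ and $\|Q\|_{L^2}\le\sqrt{2K}$. Each fixed moment of $g$ is bounded independently of $n$. Since $|g|\le U(1+|g|)$ and $U\le1$, Hölder's inequality and (T5) give
$$|\beta_q|/2\le(\mathbb EU)^{q/(q+1)}\,\|(1+|g|)Q\|_{L^{q+1}}\le C_q(\mathbb EU)^{q/(q+1)}\sqrt K.$$
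As $K\le n^q$, we obtain $\mathbb EU\ge c_qn^{-(q+1)/2}$.

By (8), there are at least $\exp(c_qn^q)$ nodes separated by $c_qn^{-(q+9)/2}$. The entropy is therefore at least $c_q\epsilon^{-2q/(q+9)}$. Choose $q$ so that $2q/(q+9)>2-\eta$. □

### E.2 Arbitrary Correlations

**Lemma 6.** *For every $\eta>0$, there is a ReLU layer $\phi$ with $\|W\|_{\rm op}\le1$ such that all probability measures $\mu,\mu'$ on the unit ball satisfy*
$$\Big\|\int\phi\,d(\mu-\mu')\Big\|\ge c\,W_1(\mu,\mu')^{(f+3)/2}-\eta.$$

*Proof.* Let $\nu=\mu-\mu'$ and $G_\theta(t)=\int\operatorname{ReLU}(\theta\cdot x-t)\,d\nu$. Let $Q^2$ be the average of $G_\theta(t)^2$ over unit vectors $\theta$ and $t\in[-2,2]$.

Partition this parameter set into small cells. Choose one neuron in each cell, and scale it by the square root of the cell's probability. Then $\|W\|_{\rm op}\le\|W\|_F=1$. The function $G$ is Lipschitz in $(\theta,t)$, uniformly in $\nu$. A fine partition therefore gives $\|\int\phi\,d\nu\|\ge Q-\eta$.

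Take a smooth $\chi$ supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. Two integrations by parts give
$$\hat\nu(\lambda\theta)=\int\big(\chi(t)e^{-i\lambda t}\big)''G_\theta(t)\,dt.$$
By Plancherel's theorem in $\lambda$,
$$\iint|\hat\nu(\lambda\theta)|^2(1+\lambda^2)^{-2}\,d\lambda\,d\theta\le CQ^2. \tag{9}$$

Let $g$ be a 1-Lipschitz function with $g(0)=0$ and $\int g\,d\nu=W_1(\mu,\mu')$. Clip it between $\pm(2-\|x\|)_+$, which does not change it on the unit ball. Then $\int|\hat g(\omega)|^2(1+\|\omega\|^2)\,d\omega\le C$.

For $\tau\le1$, convolve $g$ with a rescaled Schwartz kernel of integral one whose Fourier transform is supported in $\|\omega\|\le1/\tau$. This changes $g$ by at most $C\tau$. Polar coordinates, Cauchy–Schwarz and (9) give
$$\begin{aligned}W_1(\mu,\mu')&\le C\tau+CQ\Big(\iint_{0\le\lambda\le1/\tau}|\hat g(\lambda\theta)|^2(1+\lambda^2)^2\lambda^{2f-2}\,d\lambda\,d\theta\Big)^{1/2}\\&\le C\tau+CQ\,\tau^{-(f+1)/2}.\end{aligned}$$
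Taking $\tau$ to be a small multiple of $W_1(\mu,\mu')$ proves the lemma. □

*Proof of the lower bound in (5).* For $f\le2$, the exponent is below $2$ and the bound follows from (4). For $f\ge3$, use the nodes of Appendix D.2, and fix any coupling of two of them.

All atoms lie in the unit ball on an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le Cke^{-c/s^2}$. Since $\mathbb EW_1(\mu_v,\mu_{v'})^2\le C$, Cauchy–Schwarz shows that discarding $\mathcal G^c$ leaves
$$\mathbb E\big[W_1(\mu_v,\mu_{v'})\mathbf 1_{\mathcal G}\big]\ge ck^{-1/f}.$$
Lemma 6 with small $\eta$, followed by Jensen's inequality, gives $d_{\rm GCN}(v,v')\ge ck^{-(f+3)/(2f)}$. There are at least $\exp(ck^2)$ nodes, which proves the bound. □

## F GENERALIZATION LIMITS

*Proof of Theorem 3.* Every $h\in\mathcal H$ is 1-Lipschitz for $d_{\rm Lip}$. The loss is 1-Lipschitz in $h(v)$ and is at most $2$.

Take an $\epsilon$-cover of size $K$. Replacing each node by its center changes the empirical and population risks by at most $\epsilon$ each. The empirical distribution on the $2K$ labeled centers has expected $\ell_1$ error at most $\sqrt{2K/N}$. Approximate empirical risk minimization therefore gives
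$$R_N\le C\big(\epsilon+\sqrt{K/N}\big).$$
Choose $\epsilon$ so that the relevant upper bound in Theorem 1 equals $\frac12\log N$. This gives both upper bounds.

For the lower bounds, suppose $\epsilon\le1$ and $H(\epsilon;\mathcal V;d_{\rm Lip})\ge2\log N$. Then there are $N^2$ nodes at pairwise distances greater than $\epsilon$. For each pair, Kantorovich duality gives a scalar network whose two expected outputs differ by at least $\epsilon$. Concatenate these networks using maximum norms. The result is one network in $\mathcal F_{\rm Lip}$ whose expected outputs are $\epsilon$-separated.

Give the nodes independent uniform labels $y_v$, and let the data distribution be uniform on the labeled nodes. Lipschitz extension provides $h\in\mathcal H$ with $h(v)=y_v\epsilon/2$. Its risk is $\log(1+e^{-\epsilon/2})\le\log2-\epsilon/8$.

The training set misses at least a fraction $1-1/N$ of the nodes. On each missed node, any learner has expected loss at least $\log2$. Hence
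$$R_N\ge\epsilon/8-(\log2)/N.$$
By Theorem 1, we may take $\epsilon=c(\log\log N/\log N)^{1/(f+2)}$ for $\mathcal V_\Delta$, and $\epsilon=c(\log N)^{-1/(2f)}$ for $\mathcal V_\infty$. □
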